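\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\sloppy

\begin{center}
{\Large \bf An Elementary Proof that Quantum Information\\[3pt]
Complexity Equals Amortized Communication}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Touchette proved that the quantum information complexity of a
finite-dimensional bipartite channel on a given input state equals its
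amortized quantum communication complexity, when entanglement is free and
each copy may have error $\epsilon>0$. We give a short, self-contained proof
of this theorem and of its version for any fixed number $M\geq 2$ of messages.

The difficulty of the theorem lies in quantum state redistribution, which the
original proof quotes. We obtain the required communication rate from an
explicit protocol. The players share many copies of one two-qubit state, and
the error is bounded by computing the length of a single sum of orthogonal
vectors. No random unitaries, decoupling theorem, convex splitting or smooth
entropies are involved. We also dispense with the convexity and continuity of
information complexity, by solving one randomly chosen copy exactly. The
protocol uses exponentially many shared qubits, so it does not recover the
optimal entanglement rate of state redistribution, which plays no part in the
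theorem.
\end{abstract}

\section{Introduction}

Braverman and Rao \cite{BR11} showed that the communication needed per
instance to solve many independent instances of a classical problem is the
information complexity of that problem. Touchette \cite{Tou14} found the
quantum counterpart. He charges a message $C$ the amount $\frac12 I(C;R|B)$,
where $B$ is what the receiver already holds and $R$ purifies the input. He
then proves that the least total charge for implementing a channel is its
amortized quantum communication complexity.

His proof has three parts. Additivity of information complexity gives the
lower bound on communication. The state redistribution theorem of Devetak and
Yard \cite{DY08,YD09}, applied to each message, gives the upper bound with a
slightly larger error. Convexity of information complexity, and the continuity
that follows from it, remove the excess error. The recent prior-free theorem of
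Desruisseaux, Ducharme, Padda and Touchette \cite{DDPT26} also compresses each
message by state redistribution.

Most of the depth is in the quoted theorem, and its proof has been simplified
along two lines. Oppenheim \cite{Opp08} and Ye, Bai and Wang \cite{YBW08}
combine two instances of state merging, one of them run backwards. The proof in
\cite{YBW08}, the simplest we know, first compresses the message to its typical
subspace and cuts that subspace into three factors. It then invokes the
decoupling theorem for Haar-random unitaries twice, selects a unitary that works
in both invocations, and gets the encoder and decoder from Uhlmann's theorem.
The second line is due to Anshu, Jain and Warsi \cite{AJW18}, who avoid random
unitaries. They use the convex-split lemma of Anshu, Devabathini and Jain
\cite{ADJ17} with Uhlmann's theorem for the encoder, the Hayashi--Nagaoka
inequality for the decoder, superdense coding for the factor $\frac12$, and
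equipartition theorems for two one-shot divergences to evaluate the rate. On
either line, a complete proof of Touchette's theorem includes a fair amount of
quantum Shannon theory. We show how to do without it.

\section{Overview of Results}

We prove Theorems 2 and 3 of \cite{Tou14}, restated together as
Theorem~\ref{th:main} below, in the original model: finite dimensions, free
entanglement, and error $\epsilon\in(0,2]$ on each copy. The only outside
results used are the textbook facts in Section~\ref{sec:qit}.

The starting point is that the state $\sqrt{1-p}\,\ket{00}+\sqrt p\,\ket{11}$
can be turned into a multiple of $\ket{01}$ from either side: Alice can lower
her qubit, or Bob can raise his. From a table of such pairs we build an
encoding of a register $C$ into an $m$-dimensional message, which either player
can produce by a local linear map. A short computation shows that these maps
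nearly act as isometries on the state at hand. The squared defect is at most
$\frac am\cdot\frac{1-p}{p}$ for Alice and $\frac bm\cdot\frac{p}{1-p}$ for Bob,
where on $n$ copies $a\approx2^{nH(C|A)}$ and $b\approx2^{nH(C|B)}$. So Alice
encodes and Bob undoes the encoding. Balancing the two defects with $p$ leaves
the condition $m\gg\sqrt{ab}\approx 2^{nI(C;R|B)/2}$, which is the desired rate.

The second simplification concerns the error. Compression adds an exponentially
small error to each copy. Solving one random copy out of $n+1$ exactly costs a
constant number of qubits and multiplies the error bound of every copy by
$\frac n{n+1}$, which more than compensates.

Several ideas are borrowed. Letting an encoder and a reversed encoder meet in a
common state is the plan of \cite{Opp08,YBW08}. Messages that point into a table
of shared samples occur in \cite{BR11} and, in superposition, in
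\cite{ADJ17,AJW18}. The use of biased pairs to trade one operator bound against
another, and of a fourth moment to pass to a contraction, is inspired by the
work of Haagerup and Musat on noncommutative Khintchine and Grothendieck
inequalities \cite{HM07,HM08}; see also Regev and Vidick \cite{RV14}. George,
Berta and Tomamichel \cite{GBT26} have recently applied operator space norms to
a different question about redistribution, its strong-converse exponent under
non-signalling assistance. Our lower bound is Touchette's embedding argument,
carried out for all copies at once, and compressing one message at a time is
also his. What we believe to be new is the protocol of Lemma~\ref{lem:one} with
its analysis, and the resulting proof of the theorem.

\paragraph{Organization.}
Section~\ref{sec:prel} collects standard facts and describes the model.
Section~\ref{sec:red} contains the redistribution protocol.
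Section~\ref{sec:qic} recalls quantum information complexity and states the
theorem, and Section~\ref{sec:proof} completes the proof.

\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Information Theory}\label{sec:qit}

Registers are finite-dimensional and logarithms are binary. We write
$\|\cdot\|$ for the length of a vector and $\|\cdot\|_1$ for the trace norm. A
unit vector $\psi$ also stands for the corresponding pure state, whose marginal
on $A$ is $\psi^A$. Identity factors are omitted. See \cite{Wil13} for
background.

Trace distance does not increase under channels. For a state $\sigma$ and a
unit vector $u$, the Fuchs--van de Graaf inequality reads
\begin{align}\label{eq:fvdg}
\big\|\sigma-\kb uu\big\|_1\leq2\sqrt{1-\bra u\sigma\ket u}.
\end{align}
A \emph{contraction} is a linear map $V$, possibly between different spaces,
with $V^\dagger V\leq I$. It is one of the Kraus operators of the channel
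\begin{align*}
\E_V(\sigma)=V\sigma V^\dagger+\Tr[(I-V^\dagger V)\sigma]\,\tau,
\end{align*}
where $\tau$ is any fixed state. Every linear map has a polar decomposition
$X=V|X|$, with $V$ a contraction and $|X|=\sqrt{X^\dagger X}$. Since
$|t-1|\leq|t^2-1|$ for $t\geq0$, every vector $u$ satisfies
\begin{align}\label{eq:polar}
\|Xu-Vu\|\leq\big\||X|u-u\big\|\leq\|X^\dagger Xu-u\|.
\end{align}

Let $H$ be the von Neumann entropy, $H(C|B)=H(BC)-H(B)$, and
$I(C;R|B)=H(C|B)-H(C|BR)$. We use the standard bounds
$0\leq I(C;R|B)\leq2\log\dim C$, the first of which is strong subadditivity
\cite{LR73}. In a pure state on $ABCR$, complementary subsystems have equal
entropies. Hence $H(C|BR)=-H(C|A)$, and we get the familiar symmetry
\cite{DY08}
\begin{align}\label{eq:sym}
I(C;R|B)=H(C|A)+H(C|B)=I(C;R|A).
\end{align}

Finally, we use Hoeffding's inequality \cite{Hoe63}: the average of $n$ i.i.d.\
random variables with values in an interval of length $\ell>0$ differs from its
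mean by more than $\delta$ with probability at most $2e^{-2n\delta^2/\ell^2}$.

\subsection{Quantum Communication Model}

The model is that of \cite{Tou14}. A task is given by a channel $\N$ from
$A_{in}B_{in}$ to $A_{out}B_{out}$ and a state $\rho$ on $A_{in}B_{in}$. We
always regard $\rho$ as purified by a register $R$ that neither player can
access.

In an $M$-message protocol $\Pi$, Alice starts with $A_{in}$ and Bob with
$B_{in}$, and they share a pure state of any finite dimension. They take turns,
Alice first. In turn $i\leq M$, the active player applies a unitary to all of
his or her registers and sends a register $C_i$. The receiver of $C_M$ applies
one more unitary, and the players discard everything except $A_{out}$ and
$B_{out}$. We write $\Pi(\rho)$ for the resulting state on $A_{out}B_{out}R$.
The \emph{error} of $\Pi$ is $\|\Pi(\rho)-\N(\rho)\|_1$, and its
\emph{communication cost} is $QCC(\Pi)=\sum_i\log\dim C_i$.

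Local channels and shared randomness fit in this model at no cost in
communication. Channels are dilated to unitaries, with their ancillas placed in
the shared state. A shared uniform index is obtained by controlling on the two
halves of a maximally entangled state.

\begin{definition}
A protocol acting on $\rho^{\otimes n}$ has \emph{error $\epsilon$ per copy} if,
for each $j$, its output on $A_{out}^jB_{out}^jR_j$ is within $\epsilon$ of
$\N(\rho)$ in trace norm. Let $QCC_n(\N,\rho,\epsilon)$ be the least
communication cost of such a protocol. The \emph{amortized quantum
communication complexity} is
\begin{align*}
AQCC(\N,\rho,\epsilon)=\limsup_{n\to\infty}\frac1n\,QCC_n(\N,\rho,\epsilon).
\end{align*}
Allowing only $M$-message protocols defines $AQCC^M(\N,\rho,\epsilon)$.
\end{definition}

\section{A Direct Approach to State Redistribution}\label{sec:red}

Let $\psi$ be a pure state on $ABCR$, with Alice holding $AC$ and Bob holding
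$B$. A \emph{redistribution of $\psi$ with error $e$} is a protocol with shared
entanglement and one message, from Alice to Bob, after which Alice holds $A$,
Bob holds $BC$, and the state on $ABCR$ is within $e$ of $\psi$ in trace norm.
We first construct one from a pair of operators $F_A,F_B$, which will later be
products of typical projectors.

\begin{lemma}\label{lem:one}
Let $F_A$ and $F_B$ be contractions on $AC$ and $BC$, respectively, and let
$a,b>0$ satisfy
\begin{align*}
\Tr_C(F_AF_A^\dagger)\leq aI,\qquad \Tr_C(F_BF_B^\dagger)\leq bI.
\end{align*}
Suppose that $\|F\psi-\psi\|\leq\eta$ for each
$F\in\{F_A,F_A^\dagger,F_B,F_B^\dagger\}$. Then for every integer $m\geq1$ there
is a redistribution of $\psi$ with a message of dimension $m$ and error
$4\sqrt\gamma$, where
\begin{align*}
\gamma=3\eta+\big(\sqrt{ab}/m\big)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\lambda=(b/a)^{1/4}$ and define $p\in(0,1)$ by $(1-p)/p=\lambda^2$. The
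vectors
\begin{align*}
\omega=\sqrt{1-p}\,\ket{00}+\sqrt p\,\ket{11},\qquad
\omega^\perp=\sqrt{1-p}\,\ket{11}-\sqrt p\,\ket{00},\qquad
\ket{01},\qquad\ket{10}
\end{align*}
form an orthonormal basis for a pair of qubits, the first held by Alice and the
second by Bob. Let $\alpha=\kb01/\sqrt p$ act on Alice's qubit and let
$\beta=\kb10/\sqrt{1-p}$ act on Bob's. Then
\begin{align}
\alpha\omega&=\ket{01},&\alpha^\dagger\omega&=\lambda\ket{10},&
\alpha^\dagger\ket{01}&=\omega+\lambda\,\omega^\perp,\label{eq:alpha}\\
\beta\omega&=\ket{01},&\beta^\dagger\omega&=\lambda^{-1}\ket{10},&
\beta^\dagger\ket{01}&=\omega-\lambda^{-1}\omega^\perp.\label{eq:beta}
\end{align}

\emph{A common encoding.}
Let $c$ index an orthonormal basis of $C$, and $k$ an orthonormal basis of an
$m$-dimensional register $K$. The shared state $\Omega$ consists of one pair
$\omega$ for each $(k,c)$. Alice's qubits form the register $T_A$ and Bob's form
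$T_B$. Writing $\alpha_{kc},\beta_{kc}$ for $\alpha,\beta$ acting on pair
$(k,c)$, define
\begin{align*}
G_A=\frac1{\sqrt m}\sum_{k,c}\kb kc\otimes\alpha_{kc},\qquad
G_B=\frac1{\sqrt m}\sum_{k,c}\kb kc\otimes\beta_{kc}.
\end{align*}
Thus $G_A$ maps $CT_A$ to $KT_A$, and $G_B$ maps $CT_B$ to $KT_B$. Both
$\alpha_{kc}\Omega$ and $\beta_{kc}\Omega$ equal the vector $\Omega_{kc}$
obtained from $\Omega$ by replacing pair $(k,c)$ with $\ket{01}$. Hence, for
every vector $\phi$ on $ABCR$,
\begin{align}\label{eq:J}
G_A(\phi\otimes\Omega)=G_B(\phi\otimes\Omega)=J\phi,\qquad\text{where}\quad
J\ket c=\frac1{\sqrt m}\sum_k\ket k\otimes\Omega_{kc}.
\end{align}
The $\Omega_{kc}$ are orthonormal, so $J$ is an isometry.

\emph{Each player can nearly perform it.}
By (\ref{eq:alpha}),
\begin{align*}
\alpha_{kc}^\dagger\,\Omega_{kc'}=\delta_{cc'}\,\Omega+\lambda\,\Omega_{kcc'}.
\end{align*}
Here $\Omega_{kcc}$ is $\Omega$ with pair $(k,c)$ replaced by $\omega^\perp$.
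For $c\neq c'$, the vector $\Omega_{kcc'}$ is $\Omega$ with pair $(k,c)$ replaced
by $\ket{10}$ and pair $(k,c')$ by $\ket{01}$. Different triples $(k,c,c')$ give
different elements of a product basis, so the $\Omega_{kcc'}$ are orthonormal.
For $X=G_AF_A$ and $u=\psi\otimes\Omega$ we obtain
\begin{align*}
X^\dagger Xu=F_A^\dagger F_A\psi\otimes\Omega
+\frac\lambda m\sum_{k,c,c'}\big(F_A^\dagger\kb c{c'}F_A\psi\big)\otimes\Omega_{kcc'}.
\end{align*}
The first term is within $2\eta$ of $u$. By orthonormality, the second has
squared length
\begin{align*}
\frac{\lambda^2}m\sum_{c,c'}\big\|F_A^\dagger\kb c{c'}F_A\psi\big\|^2
=\frac{\lambda^2}m\,\bra\psi F_A^\dagger\big(\Tr_C(F_AF_A^\dagger)\otimes I^C\big)F_A\ket\psi
\leq\frac{\lambda^2a}m=\frac{\sqrt{ab}}m.
\end{align*}
Let $V$, from $ACT_A$ to $AKT_A$, be the contraction in the polar decomposition
of $X$. Then
\begin{align*}
\|Vu-J\psi\|&\leq\|Vu-Xu\|+\|JF_A\psi-J\psi\|\\
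&\leq\|X^\dagger Xu-u\|+\eta\\
&\leq\gamma.
\end{align*}
The first line uses $Xu=JF_A\psi$, from (\ref{eq:J}). The second uses
(\ref{eq:polar}) and the fact that $J$ is an isometry, and the third uses the
two bounds just obtained.

For $G_BF_B$ we use (\ref{eq:beta}) in place of (\ref{eq:alpha}). This replaces
$\lambda$ by $\lambda^{-1}$ and $\omega^\perp$ by $-\omega^\perp$, and again
$\lambda^{-2}b=\sqrt{ab}$. The same computation therefore gives a contraction
$W$, from $BCT_B$ to $BKT_B$, with $\|Wu-J\psi\|\leq\gamma$.

\noindent\hrulefill

\noindent Redistribution protocol, with shared state $\Omega$:\\
-Alice applies $\E_V$ to $ACT_A$ and sends $K$.\\
-Bob applies $\E_{W^\dagger}$ to $BKT_B$.\\
-They discard $T_A$ and $T_B$.

\noindent\hrulefill

The first two steps form a channel that has $W^\dagger V$ among its Kraus
operators. The state $\sigma$ that they produce thus satisfies
$\bra u\sigma\ket u\geq|z|^2$, where $z=\langle Wu,Vu\rangle$. Since $J\psi$ is a
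unit vector,
\begin{align*}
|z-1|=\big|\langle Wu,Vu-J\psi\rangle+\langle Wu-J\psi,J\psi\rangle\big|\leq2\gamma.
\end{align*}
So $1-|z|^2\leq2(1-|z|)\leq4\gamma$, and (\ref{eq:fvdg}) gives
$\|\sigma-\kb uu\|_1\leq4\sqrt\gamma$. Discarding $T_AT_B$ does not increase this
distance.
\end{proof}

We now choose $F_A$ and $F_B$ for many copies of a state.

\begin{lemma}\label{lem:iid}
Fix a pure state $\psi$ on $ABCR$ and $\delta>0$, and let
$q=\frac12I(C;R|B)_\psi$. There are redistributions of $\psi^{\otimes n}$ with
communication cost at most $n(q+3\delta)+1$ and error exponentially small
in~$n$.
\end{lemma}

\begin{proof}
Let $\Psi=\psi^{\otimes n}$; entropies refer to $\psi$. Let $P$ project onto the
eigenspaces of $\Psi^{A^nC^n}$ with eigenvalue at least $2^{-n(H(AC)+\delta)}$,
and let $Q$ project onto those of $\Psi^{A^n}$ with eigenvalue at most
$2^{-n(H(A)-\delta)}$.

Measure one copy of $AC$ in an eigenbasis of $\psi^{AC}$, and record $-\log$ of
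the eigenvalue of the outcome. This is a bounded random variable with mean
$H(AC)$, and $\|P\Psi-\Psi\|^2$ is the probability that the average of $n$
independent samples exceeds $H(AC)+\delta$. By Hoeffding's inequality it is
exponentially small. The lower tail for $\psi^A$ gives the same conclusion for
$\|Q\Psi-\Psi\|^2$.

Take $F_A=QP$. Both $F_A$ and $F_A^\dagger$ move $\Psi$ by at most
$\|P\Psi-\Psi\|+\|Q\Psi-\Psi\|$. Moreover,
\begin{align*}
\Tr_{C^n}(F_AF_A^\dagger)=Q\,\Tr_{C^n}(P)\,Q
\leq2^{n(H(AC)+\delta)}\,Q\Psi^{A^n}Q
\leq2^{n(H(C|A)+2\delta)}I,
\end{align*}
by the definitions of $P$ and $Q$, in that order. Define $F_B$ in the same way,
with $B$ in place of $A$. Lemma~\ref{lem:one} applies with $\eta$ exponentially
small and, by (\ref{eq:sym}), with $\sqrt{ab}=2^{n(q+2\delta)}$. For
$m=\lceil2^{n(q+3\delta)}\rceil$ we get $\gamma\leq3\eta+2^{-n\delta/2}$, and
$\log m\leq n(q+3\delta)+1$ because $q\geq0$.
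\end{proof}

\section{Quantum Information Cost and Complexity}\label{sec:qic}

Run a protocol $\Pi$ on $\rho$. While $C_i$ is in transit, let $A_i$ and $B_i$
denote all the other registers of Alice and Bob, and let $\rho_i$ be the pure
state on $A_iB_iC_iR$. Touchette's cost for this message conditions on the
receiver's registers. By (\ref{eq:sym}) we may condition on Bob's, whichever way
the message travels, so the following agrees with the definition in
\cite{Tou14}.

\begin{definition}
The \emph{quantum information cost} of $\Pi$ on $\rho$ is
\begin{align*}
QIC(\Pi,\rho)=\sum_i\tfrac12I(C_i;R|B_i)_{\rho_i}.
\end{align*}
The \emph{quantum information complexity} $QIC(\N,\rho,\epsilon)$ is its infimum
over protocols with error at most $\epsilon$. Allowing only $M$-message
protocols defines $QIC^M(\N,\rho,\epsilon)$.
\end{definition}

\begin{theorem}[Touchette \cite{Tou14}]\label{th:main}
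For every finite-dimensional bipartite channel $\N$, input state $\rho$, error
$\epsilon\in(0,2]$ and integer $M\geq2$,
\begin{align*}
QIC(\N,\rho,\epsilon)&=AQCC(\N,\rho,\epsilon),\\
QIC^M(\N,\rho,\epsilon)&=AQCC^M(\N,\rho,\epsilon).
\end{align*}
The second equality also holds for $M=1$ when only Bob has an output.
\end{theorem}

The restriction to a single output for $M=1$ is also made in \cite{Tou14}.
Without it, a one-message protocol for the task need not exist.

\section{Information and Amortized Communication}\label{sec:proof}

\subsection{From communication to information}

The next lemma is the embedding argument of \cite{Tou14}, whose classical
ancestors are in \cite{BBCR10,BR11}.

\begin{lemma}\label{lem:lower}
If an $M$-message protocol $\Pi_n$ on $\rho^{\otimes n}$ has error $\epsilon$ per
copy, then some $M$-message protocol $\Pi$ on $\rho$ has error at most
$\epsilon$ and $QIC(\Pi,\rho)\leq\frac1nQCC(\Pi_n)$.
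\end{lemma}

\begin{proof}
For $j=1,\dots,n$, consider the following protocol.

\noindent\hrulefill

\noindent Protocol $\Pi^j$:\\
-Share the state used by $\Pi_n$, together with a purified copy of $\rho$ for
each position other than $j$. Bob holds the references $R_{<j}$ and Alice holds
$R_{>j}$.\\
-Place the input in position $j$, run $\Pi_n$, and keep the $j$-th output.

\noindent\hrulefill

Naming the input's reference $R_j$, the global state at every step is that of
$\Pi_n$ on $\rho^{\otimes n}$. So $\Pi^j$ has error at most $\epsilon$. With
$B_i,C_i$ denoting the registers of $\Pi_n$,
\begin{align*}
\sum_jQIC(\Pi^j,\rho)&=\sum_i\sum_j\tfrac12I(C_i;R_j|B_iR_{<j})\\
&=\sum_i\tfrac12I(C_i;R_1\cdots R_n|B_i)\\
&\leq QCC(\Pi_n).
\end{align*}
The first equality holds because Bob's registers in $\Pi^j$ are $B_iR_{<j}$. The
second is a telescoping sum, and the inequality is the dimension bound. Take
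the $j$ with the smallest information cost.
\end{proof}

\subsection{From information to communication}

\begin{lemma}\label{lem:upper}
Fix an $M$-message protocol $\Pi$, a state $\rho$ and $\delta>0$. There are
$M$-message protocols $\Pi_n$ with
\begin{align*}
QCC(\Pi_n)\leq n\big(QIC(\Pi,\rho)+3M\delta\big)+M
\end{align*}
for which $e_n=\|\Pi_n(\rho^{\otimes n})-\Pi(\rho)^{\otimes n}\|_1$ is
exponentially small in $n$.
\end{lemma}

\begin{proof}
Run $n$ copies of $\Pi$ in parallel, but transfer $C_i^n$ by the redistribution
of $\rho_i^{\otimes n}$ from Lemma~\ref{lem:iid}, with a fresh shared state for
each $i$. When Bob is the sender, exchange the roles of the players; by
(\ref{eq:sym}) the rate is the same. Adding the $M$ costs gives the stated bound.

The $i$-th redistribution is a channel $\Lambda_i$ that moves
$\rho_i^{\otimes n}$ by an exponentially small amount $e_{n,i}$. If it is applied
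to some other state $\sigma$, monotonicity and the triangle inequality give
\begin{align*}
\|\Lambda_i(\sigma)-\rho_i^{\otimes n}\|_1\leq\|\sigma-\rho_i^{\otimes n}\|_1+e_{n,i}.
\end{align*}
All other operations are common to the compressed and uncompressed runs, and do
not increase the distance between them. Hence $e_n\leq\sum_ie_{n,i}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Lemma~\ref{lem:lower} gives $QIC\leq AQCC$ and $QIC^M\leq AQCC^M$.

For the reverse inequalities, let $\Pi$ be any $M$-message protocol with error
at most $\epsilon$, where $M\geq2$. When the number of messages is unrestricted,
we can ensure $M\geq2$ by adding one-dimensional messages, which cost nothing.
Fix $\delta>0$ and take $\Pi_n$ from Lemma~\ref{lem:upper}.

\noindent\hrulefill

\noindent Protocol for $n+1$ copies:\\
-Choose a shared uniform index $j\in\{1,\dots,n+1\}$, and run $\Pi_n$ on the
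copies other than $j$.\\
-Alice adds $A_{in}^j$ to the first message. Bob applies $\N$ to
$A_{in}^jB_{in}^j$ and adds $A_{out}^j$ to the second message.

\noindent\hrulefill

This protocol has $M$ messages, whose dimensions do not depend on $j$. Any given
copy is chosen with probability $\frac1{n+1}$, and then has no error. For every
other choice of $j$, its error is at most $\epsilon+e_n$. By the triangle
inequality, the error per copy is at most
\begin{align*}
\frac n{n+1}(\epsilon+e_n).
\end{align*}
This is at most $\epsilon$ as soon as $ne_n\leq\epsilon$, which holds for all
large $n$. The communication cost exceeds $QCC(\Pi_n)$ by the constant
$\log\dim A_{in}+\log\dim A_{out}$. Dividing by $n+1$ and letting $n$ grow,
\begin{align*}
AQCC(\N,\rho,\epsilon)\leq AQCC^M(\N,\rho,\epsilon)\leq QIC(\Pi,\rho)+3M\delta.
\end{align*}
Let $\delta\to0$, and then take the infimum over $\Pi$, with $M$ either fixed or
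free. This proves both equalities. If only Bob has an output, he has nothing to
return for copy $j$, so the argument also covers $M=1$.\ \rule{0.5em}{0.5em}

\section{Conclusion}

With free entanglement and positive error per copy, the equality of quantum
information complexity and amortized communication rests on the two-qubit
identities (\ref{eq:alpha}) and (\ref{eq:beta}), together with standard entropy
and tail bounds. The proof also accounts for the form of the information cost.
The sender's constraint involves $H(C|A)$ and the receiver's involves $H(C|B)$.
The bias of the shared pairs shifts cost from one to the other, so the message
pays their average.

The protocol shares $m\dim C$ pairs, a number exponential in the number of
copies. The proof of Lemma~\ref{lem:one} shows that they are nearly unchanged at
the end, but they must be present at the start. When entanglement is counted as
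a resource, the protocols of \cite{DY08,YD09,YBW08} remain the ones to use. Is
there an equally short analysis of an explicit protocol with only linearly many
shared qubits?

\end{document}
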